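\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\sALG}{\mathbf{ALG}}
\newcommand{\sREC}{\mathbf{REC}}
\newcommand{\perf}{\mathrm{perf}}
\newcommand{\topic}[1]{\smallskip\noindent\emph{#1.}}
\newcommand{\notion}[1]{\smallskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Near-optimal Bounds for the\\
Two-phase Repeated Prophet Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Repeated Prophet Inequality, $2n$ items with adversarial nonnegative values
are shuffled uniformly and split into two phases of $n$ items. A decision maker who
sees only relative ranks may accept one item per phase, and accepting hides the rest
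of that phase. She competes with a Prophet who takes the best item of each phase.
Chatterjee, Mohammadi and Saona showed that, as $n \to \infty$, the optimal ratio
lies between $0.495$ and $0.502$. Their lower bound uses the solution of
sample-driven optimal stopping, evaluated by linear programming, and their upper
bound uses a characterization of optimal algorithms for a related Secretary Problem.

We prove both bounds without these tools, by calculations that can be checked by
hand. The ratio $0.495$ is achieved by skipping $2n/5$ items and then accepting, in
each phase, the first item that beats everything seen before. The bound $0.502$
follows from two applications of one elementary inequality. A small change to the
algorithm raises its limit ratio above $1/2$.
\end{abstract}

\noindent\emph{Keywords:} Optimal stopping; Prophet Inequality; Secretary Problem;
Records.

\section{Introduction}

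\topic{Stopping with samples}
A Prophet Inequality compares a decision maker (DM), who must accept or reject each
item as it arrives, with a Prophet who sees all items in advance. If the values are
adversarial, the order is random and only comparisons are available, then the best
limit ratio is the constant $1/e$ of the Secretary Problem~\cite{GM66}. The DM does
better if she first inspects a random sample of the items~\cite{KNR19}. Correa,
Cristi, Epstein and Soto~\cite{CCES20} characterized the optimal ratio $\alpha(p)$
when a fraction $p$ of the items is sampled, as the value of an optimization problem
with infinitely many variables.

\topic{The repeated model}
Chatterjee, Mohammadi and Saona~\cite{CMS22} proposed a model in which samples have
a price. The DM plays two phases, and her sample for the second phase consists of
the items she saw before stopping in the first. Their main result is that the optimal
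limit ratio is at least $0.495$ and at most $0.502$
\cite[Theorems~2.3 and~2.4]{CMS22}.

\topic{The previous proof}
The algorithm of~\cite{CMS22} plays the second phase with the optimal strategy
of~\cite{CCES20}, which has an infinite sequence of thresholds for each $p$. Its
guarantee involves an integral of $\alpha$, estimated from linear programming bounds
on a grid of $4000$ points. For the upper bound, \cite{CMS22} characterizes the
algorithm most likely to accept the best item, computes its success probability as a
function of one parameter, proves concavity and maximizes numerically. We know of no
other proof of either bound.

\topic{Our contribution}
We give self-contained proofs of both bounds in the same model.
\begin{itemize}
\item For the lower bound, it is enough to accept best-so-far items. We analyze the
two phases together, and a convexity argument reduces all instances to the
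probabilities of accepting the three best items. The function $\alpha$ is not needed.
\item For the upper bound, we compare the probability of accepting a best-so-far item
at a given step with the probability of accepting none. The comparison holds for
every algorithm, so we never need to identify an optimal one.
\end{itemize}
As a by-product, we improve the lower bound on the limit ratio to $0.5001$. We do not
revisit the secondary results of~\cite{CMS22}, such as those on restricted algorithms
and on unequally weighted phases.

\subsection{Further related works}

Several ingredients come from earlier work. Our rule for the first phase, the law of
its stopping time and the hard instance $(1,0,\ldots,0)$ are those of~\cite{CMS22}.
That paper also studies ``Waiting algorithms'', which are close to our algorithm, but
evaluates only their probability of accepting the best item. The reduction to
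zero-one instances is the standard stochastic dominance argument, used for example
in~\cite{CCES20}. Our upper bound starts from the basic constraint in the linear
program of Buchbinder, Jain and Singh~\cite{BJS14}. It splits a reward into a
constant and a surplus, as in Samuel-Cahn's proof of the classical Prophet
Inequality~\cite{SC84}, and the comparison it rests on is in the spirit of the odds
theorem of Bruss~\cite{Bru00}. The name ``repeated prophet inequality'' is also used
for a different problem, regret minimization over many rounds~\cite{HKS25,Wan26}.

\section{Preliminaries}

\subsection{Model}

\notion{Repeated Prophet Inequality}
An instance is a nonzero vector $\bm v$ with $v_1 \ge \dots \ge v_{2n} \ge 0$. Item
$j$ has value $v_j$. Ties are broken by an order fixed in advance, and we index the
items so that a smaller index always means a better item. The items are arranged by a
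uniformly random permutation $\sigma$. The first $n$ form Phase~1 and the last $n$
form Phase~2. Each phase reveals its items one at a time, until the DM accepts the
current item or the phase runs out. The DM observes only how the revealed items
compare with each other, also across phases. She may randomize, and she earns the
total value of the items she accepts.

\notion{Value-knowledge}
An algorithm $\sALG = (\ALG_n)_{n \ge 1}$ knows $n$. It is \emph{value-oblivious} if
it does not depend on $\bm v$. In the \emph{values observed} variant it is told
$\bm v$ beforehand, but it still sees only comparisons during the process.

\notion{Limit performance}
Writing $\ALG_n(\bm v)$ for the earnings of the DM, we set, as in~\cite{CMS22},
\[
\perf(\sALG) = \liminf_{n \to \infty} \inf_{\bm v}
\frac{\EE(\ALG_n(\bm v))}
{\EE\bigl(\max_{i \le n} v_{\sigma(i)} + \max_{i > n} v_{\sigma(i)}\bigr)} \,.
\]

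\notion{Record algorithm}
A \emph{record} is an item that is better than all items revealed before it, in
either phase. For $x \in (0,1)$, the value-oblivious algorithm $\sREC[x]$ rejects the
first $\lceil xn \rceil$ items of Phase~1. From then on it accepts the first record
it meets in each phase.

\notion{Steps}
Let $T$ be the number of items revealed in Phase~1. Given these items, Phase~2 is a
uniformly random sequence of $n$ distinct unseen items, and so is
$\sigma(T+1), \ldots, \sigma(T+n)$. When computing the earnings of the DM, we
therefore assume that item $\sigma(t)$ is revealed at \emph{step} $t$ and that
Phase~2 consists of steps $T+1, \ldots, T+n$. For $1 \le t \le 2n$, let $R_t$ be the
rank of $\sigma(t)$ among $\sigma(1), \ldots, \sigma(t)$. Records correspond to
$R_t = 1$.

\subsection{Our Contributions}

The first two theorems give the main result of~\cite{CMS22}. Since the algorithm is
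value-oblivious and the upper bound allows known values, the bounds hold in both
variants.

\begin{theorem}\label{thm:lower}
The algorithm $\sREC[2/5]$ satisfies $\perf(\sREC[2/5]) \ge 0.495$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Every algorithm satisfies $\perf(\sALG) \le 0.502$, even in the values observed
variant.
\end{theorem}

The third theorem is an improvement, and is not used in the proofs of the first two.

\begin{theorem}\label{thm:half}
Some value-oblivious algorithm satisfies $\perf(\sALG) \ge 0.5001$.
\end{theorem}

\subsection{Selected previous results}

We need only the following classical facts, whose proof we include.

\begin{lemma}[Relative ranks~\cite{Ren62,GM66}]\label{lem:ranks}
\leavevmode
\begin{enumerate}
\item[(a)] The ranks $R_t$ are independent, and $R_t$ is uniform on
$\{1, \ldots, t\}$. The set of the first $t$ items is a uniformly random $t$-subset,
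independent of $R_1, \ldots, R_t$.
\item[(b)] Steps $a+1, \ldots, b$ contain no record with probability $a/b$. For
$t > a \ge 1$, the first record after step $a$ comes at step $t$ with probability
$a/(t(t-1))$.
\item[(c)] Given $R_1, \ldots, R_t$ with $R_t = 1$, and writing $s = t/n$, the item
at step $t$ is item~$1$ with probability $s/2$. For fixed $j$, it is item $j$ with
probability $2^{-j} s (2-s)^{j-1} + O(1/n)$, uniformly in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the set of the first $t$ items, its $t!$ orders are equally likely and
correspond bijectively to the vectors $(R_1, \ldots, R_t)$. This proves~(a). Part~(b)
follows from $\prod_{i=a+1}^{b} (1 - 1/i) = a/b$. In~(c), the record is item $j$
exactly when the set contains $j$ and misses $1, \ldots, j-1$. This has probability
$\frac{t}{2n} \prod_{i=1}^{j-1} \frac{2n-t-i+1}{2n-i}$.
\end{proof}

\notion{Overview of the paper}
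Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:half} prove
Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:half}, respectively.

\section{Our Algorithm}\label{sec:lower}

\topic{Issues with a phase-by-phase analysis}
The analysis in~\cite{CMS22} averages the worst-case ratios of the two phases, so it
needs a nearly optimal strategy in Phase~2. For $\sREC[2/5]$, however, the phases are
weak on different instances. Their ratios are about $0.37$ and $0.63$ on
$(1,0,\ldots,0)$, and about $0.60$ and $0.58$ on $(1,\ldots,1)$. We therefore add the
phases first and take the worst case afterwards.

\topic{Overview of the proof}
In the limit, the Prophet takes item $j$ with probability $2 \cdot 2^{-j}$, and the
DM takes it with some probability $r_j \cdot 2^{-j}$. It suffices to compare the
partial sums of these two sequences. We show that $(r_j)$ is convex, so its first
three terms control the rest.

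\begin{lemma}[Reduction to partial sums]\label{lem:prefix}
Let $A_{k,n}$ be the expected number of items among $1, \ldots, k$ accepted by a
value-oblivious algorithm $\sALG$, and let $c > 0$. If
$\liminf_n A_{k,n} \ge 2c\,(1 - 2^{-k})$ for every fixed $k \ge 1$, then
$\perf(\sALG) \ge c$.
\end{lemma}

\begin{proof}
Let $B_{k,n}$ be the same quantity for the Prophet. It is twice the probability that
Phase~1 contains one of the items $1, \ldots, k$. Thus $B_{k,n} \le 2$, and
$B_{k,n} \to 2(1 - 2^{-k})$ for fixed $k$. With $v_{2n+1} = 0$, the expected earnings
of the DM and the Prophet are $\sum_k (v_k - v_{k+1}) A_{k,n}$ and
$\sum_k (v_k - v_{k+1}) B_{k,n}$. On every instance, their ratio is therefore at
least $\min_k A_{k,n}/B_{k,n}$. Fix $K$. For all $k > K$ we have
$A_{k,n}/B_{k,n} \ge A_{K,n}/2$. The hypothesis for $k = 1, \ldots, K$ now gives
$\perf(\sALG) \ge c\,(1 - 2^{-K})$, and we let $K \to \infty$.
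\end{proof}

For $x \in (0,1)$, put $L = \ln(1/x)$ and
$D(x) = \int_0^x \frac{\ln(1+u)}{u}\,du = x - \frac{x^2}{4} + \frac{x^3}{9} - \cdots$.
Define
\begin{equation}\label{eq:moments}
\begin{gathered}
m_1 = x \Bigl( L + \ln 2 + \frac{L^2}{2} + \frac{\pi^2}{12} - D(x) \Bigr), \\
m_2 = x\,(2 - x + L), \qquad
m_3 = x \Bigl( 3 - x - \frac{x^2}{2} + \frac{L}{2} \Bigr).
\end{gathered}
\end{equation}

\begin{lemma}[Limit acceptance probabilities]\label{lem:accept}
For each fixed $j$, the probability that $\sREC[x]$ accepts item $j$ has a limit
$2^{-j} r_j$ as $n \to \infty$. The sequence $(r_j)_{j \ge 1}$ is convex, and
\[
r_1 = m_1, \qquad r_2 = 2m_1 - m_2, \qquad r_3 = 4m_1 - 4m_2 + m_3 \,.
\]
\end{lemma}

\begin{proof}
Let $a = \lceil xn \rceil$. By Lemma~\ref{lem:ranks}(b), the DM accepts in Phase~1 at
step $t \in (a, n]$ with probability $a/(t(t-1))$, and she accepts nothing in Phase~1
with probability $a/n$. Hence $T/n$ converges in law to a variable $U$ with density
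$x/u^2$ on $(x,1)$ and an atom of mass $x$ at $1$. In particular,
\[
\EE(U) = x(1 + L), \qquad \EE(U^2) = x(2 - x) \,.
\]
Given $T$, she accepts in Phase~2 at step $t \in (T, T+n]$ with probability
$T/(t(t-1))$. Let $\varphi$ be continuous on $[0,2]$. By convergence of Riemann sums,
the expected sum of $\varphi(t/n)$ over the steps $t$ at which she accepts tends to
\[
\int \varphi \, d\mu := \int_x^1 \varphi(s) \frac{x}{s^2} \, ds
+ \EE \int_U^{U+1} \varphi(s) \frac{U}{s^2} \, ds \,.
\]
This defines a positive measure $\mu$ on $[0,2]$. Every accepted item is a record, so
Lemma~\ref{lem:ranks}(c) shows that the limits exist, with
\[
r_j = \int s (2-s)^{j-1} \, d\mu \,.
\]
Convexity follows from
$r_{j+2} - 2r_{j+1} + r_j = \int s (2-s)^{j-1} (1-s)^2 \, d\mu \ge 0$. The formulas
for $r_1, r_2, r_3$ follow once we check that $\int s^i \, d\mu = m_i$. Using
$D(1) = \pi^2/12$, we have
\begin{align*}
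\int s \, d\mu &= xL + \EE \Bigl( U \ln \frac{1+U}{U} \Bigr)
 = xL + x \ln 2 + x \int_x^1 \frac{\ln(1+u) - \ln u}{u} \, du = m_1 \,, \\
\int s^2 \, d\mu &= x(1-x) + \EE(U) = m_2 \,, \\
\int s^3 \, d\mu &= \frac{x(1-x^2)}{2} + \EE(U^2) + \frac{\EE(U)}{2} = m_3 \,.
\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $x = 2/5$. We have $0.9162 < L < 0.9163$, $\ln 2 > 0.6931$ and
$\pi^2/12 > 0.8224$. The first five terms of the alternating series give
$D(x) < 0.366$. By~\eqref{eq:moments},
\[
m_1 > 0.4\,(0.9162 + 0.6931 + 0.4197 + 0.8224 - 0.366) = 0.99416 \,,
\]
while $m_2 < 1.00652$ and $m_3 > 1.19$. Therefore
\[
\frac{r_1}{2} > 0.497 > 0.99 \cdot \frac12 \,, \qquad
\frac{r_1}{2} + \frac{r_2}{4} = m_1 - \frac{m_2}{4} > 0.74253 > 0.99 \cdot \frac34 \,.
\]
Moreover, $r_3 > 1.14$ and $r_3 - r_2 = 2m_1 - 3m_2 + m_3 > 0$. By convexity,
$r_j \ge r_3 > 0.99$ for all $j \ge 3$. Hence
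$\sum_{j \le k} 2^{-j} r_j \ge 0.99\,(1 - 2^{-k})$ for every $k$, and
Lemma~\ref{lem:prefix} applies with $c = 0.495$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

Following~\cite{CMS22}, we use the instance $(1, 0, \ldots, 0)$. The Prophet earns
$1$, so the ratio equals the probability that the DM accepts item~$1$. The instance
is fixed, so it makes no difference whether she is told $\bm v$. By conditioning on
her random choices, we may assume that her action at step $t$ is a function of
$R_1, \ldots, R_t$.

Give the DM a \emph{score} of $t/n$ when she accepts a record at step $t$, and
nothing when she accepts any other item. Item~$1$ is a record whenever it appears, so
Lemma~\ref{lem:ranks}(c) yields
\begin{equation}\label{eq:score}
\EE(\text{total score}) = 2\, \PP(\text{the DM accepts item } 1) \,.
\end{equation}

\topic{Overview of the proof}
A DM who waits for a late record runs the risk that none arrives. We turn this
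observation into a bound on the reward from a single phase. We apply the bound to
Phase~2, and then to Phase~1 with the value of Phase~2 added to the reward.

\subsection{An inequality for one phase}

Write $w^+ = \max\{w, 0\}$.

\begin{lemma}[Surplus inequality]\label{lem:surplus}
Let $0 \le a < b \le 2n$ and $\beta = b/n$, and condition on $R_1, \ldots, R_a$.
Consider any rule that accepts at most one item during steps $a+1, \ldots, b$, based
on the ranks seen so far. Let $y_t$ be the probability that it accepts a record at
step $t$, and let $z = 1 - \sum_t y_t$. Then $z \ge a/b$. Moreover, if
$g \colon [0, \beta] \to \mathbb{R}$ is nondecreasing and $2$-Lipschitz, and
$C > g(0)$, then
\[
\sum_t y_t \, g(t/n) \le (1-z)\,C
+ z\beta \int_0^\beta \frac{(g(s) - C)^+}{s^2} \, ds + \frac{2}{n} \,.
\]
\end{lemma}

\begin{proof}
Let $q_t$ be the probability that the rule reaches step $t$ without having accepted.
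This event is independent of $R_t, \ldots, R_b$. If it occurs and steps
$t, \ldots, b$ contain no record, then the rule accepts no record. Thus
\[
y_t \le \frac{q_t}{t} \qquad \text{and} \qquad z \ge q_t \, \frac{t-1}{b} \,.
\]
Taking $t = a+1$ gives $z \ge a/b$. For $t \ge 2$, eliminating $q_t$ gives
\begin{equation}\label{eq:key}
y_t \le \frac{zb}{t(t-1)} = z\beta \int_{(t-1)/n}^{t/n} \frac{ds}{s^2} \,.
\end{equation}
Now $g(t/n) \le C + \bigl( g(\frac{t-1}{n}) - C \bigr)^+ + 2/n$. The middle term
vanishes for $t = 1$, and it is at most $(g(s) - C)^+$ for all $s \ge (t-1)/n$.
Multiply by $y_t$, apply~\eqref{eq:key} to the middle term, and sum over $t$.
\end{proof}

\subsection{Computation of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Phase 2.} Condition on the ranks seen in Phase~1 and put $u = T/n$. For
$\theta \in [1/e, 1]$, apply Lemma~\ref{lem:surplus} with $a = T$, $b = T+n$,
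$g(s) = s$ and $C = \theta\beta$. Here $\beta = 1+u$ and $z\beta \ge u$. Up to the
error $2/n$, the expected score in Phase~2 is at most
\[
(1-z)\,\theta\beta + z\beta\,(\theta - 1 - \ln\theta)
= \theta\beta - z\beta\,(1 + \ln\theta)
\le \theta(1+u) - u\,(1 + \ln\theta) \,.
\]
The choices $\theta = 1/e$ and $\theta = 1/2$ bound this score by $h(u) + 2/n$, where
\[
h(u) = \min \Bigl\{ \frac{1+u}{e},\ \frac12 + \Bigl( \ln 2 - \frac12 \Bigr) u \Bigr\}
\le \ln 2 \qquad (0 \le u \le 1) \,.
\]

\emph{Phase 1.} Apply Lemma~\ref{lem:surplus} again, with $a = 0$, $b = n$,
$g(s) = s + h(s)$ and $C = 1.004$. Now $y_t$ and $z$ refer to Phase~1. If the DM
accepts no record in Phase~1, then only Phase~2 contributes to her score. Hence
\begin{equation}\label{eq:total}
\EE(\text{total score}) \le \sum_t y_t \, g(t/n) + z \ln 2 + \frac2n
\le C + z\,(J + \ln 2 - C) + \frac4n \,,
\end{equation}
where $J = \int_0^1 (g(s) - C)^+ s^{-2} \, ds$. It remains to check that
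$J \le C - \ln 2$.

On $[0, 3/4]$ we use the first line in the definition of $h$. Since $1/e < 0.3679$,
the function $s + (1+s)/e - C$ is negative at $s = 0.465$ and has slope less than
$1.37$. On $[3/4, 1]$ we use the second line. With $\ln(50/31) < 0.4781$,
$\ln(4/3) < 0.2877$ and $\ln 2 < 0.6932$, we obtain
\begin{align*}
J &\le \int_{0.465}^{3/4} \frac{1.37\,(s - 0.465)}{s^2} \, ds
 + \int_{3/4}^{1} \frac{(\frac12 + \ln 2)\,s - 0.504}{s^2} \, ds \\
&= 1.37 \Bigl( \ln\frac{50}{31} - 0.38 \Bigr)
 + \Bigl( \frac12 + \ln 2 \Bigr) \ln\frac43 - 0.168 \\
&< 0.1344 + 0.1753 < 0.31 < C - \ln 2 \,.
\end{align*}
By~\eqref{eq:score} and~\eqref{eq:total}, the DM accepts item~$1$ with probability at
most $0.502 + 2/n$. Letting $n \to \infty$ proves the theorem.
\end{proof}

\section{Beyond One Half}\label{sec:half}

The tightest constraint in Section~\ref{sec:lower} is $k = 2$, so we give the DM an
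extra chance to take item~$2$. Let $x = 0.46$. The algorithm $\sREC^+$ follows
$\sREC[x]$, except that in the last $w = \lfloor n/12 \rfloor$ steps of Phase~2 it
also accepts an item of relative rank~$2$.

\begin{proof}[Proof of Theorem~\ref{thm:half}]
For $x = 0.46$ we have $0.7765 < L < 0.7766$, and five terms of the series give
$D(x) < 0.416$. By~\eqref{eq:moments}, $m_1 > 1.0016$, $m_2 < 1.0657$ and
$m_3 > 1.298$. Again $r_3 - r_2 = 2m_1 - 3m_2 + m_3 > 0$, so Lemma~\ref{lem:accept}
gives
\begin{equation}\label{eq:base}
\frac{r_1}{2} > 0.5008 \,, \qquad \frac{r_1}{2} + \frac{r_2}{4} > 0.7351 \,, \qquad
r_j \ge r_3 > 1.04 \quad (j \ge 3) \,.
\end{equation}
Run $\sREC[x]$ and $\sREC^+$ on the same order. Condition on $T$, and put $b = T+n$
and $d = b - w$.

\emph{Loss.} Suppose that $\sREC^+$ misses an item accepted by $\sREC[x]$. Then steps
$T+1, \ldots, d$ contain no record, and $R_t = 2$ and $R_{t'} = 1$ for some
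$d < t < t' \le b$. By the AM--GM inequality, $d^3 \ge \frac{27}{4}\, T (n-w)^2$. So
the probability of a miss is at most
\[
\frac{T}{d} \cdot \frac{w^2}{2d^2} \le \frac{2w^2}{27\,(n-w)^2}
\le \frac{2}{27 \cdot 121} < 0.00062 \,.
\]

\emph{Gain.} An item of relative rank $2$ at step $t$ is item~$2$ exactly when items
$1$ and $2$ are both among the first $t$. By Lemma~\ref{lem:ranks}, for
$d < t \le b$, the probability that $\sREC^+$ accepts item~$2$ at step $t$ with
$R_t = 2$ is
\[
\frac{T}{d} \cdot \prod_{i=d+1}^{t-1} \frac{i-2}{i} \cdot \frac1t \cdot
\frac{t(t-1)}{2n(2n-1)}
= \frac{T}{2n(2n-1)} \cdot \frac{d-1}{t-2} \ge 0.942 \, \frac{T}{4n^2} \,.
\]
The last inequality holds for large $n$, because
$d/b \ge 1 - 1/(12 \cdot 1.46) > 0.9429$. We sum over the $w$ steps and average over
$T$. Since $\EE(U) = x(1+L) > 0.817$, the resulting probability has lower limit at
least $0.942 \cdot 0.817/48 > 0.016$.

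Combining the loss and the gain with~\eqref{eq:base}, the quantities $A_{k,n}$ of
$\sREC^+$ satisfy
\begin{align*}
\liminf_n A_{1,n} &\ge 0.5008 - 0.00062 > 0.5001 \,, \\
\liminf_n A_{k,n} &\ge 0.7351 + 0.016 - 0.00062 + 1.04 \Bigl( \frac14 - 2^{-k} \Bigr)
> 1.0002\,(1 - 2^{-k}) \qquad (k \ge 2) \,.
\end{align*}
Lemma~\ref{lem:prefix} with $c = 0.5001$ completes the proof.
\end{proof}

\notion{Concluding remarks}
The optimal limit performance for two phases lies in $[0.5001, 0.502]$, and both ends
follow from elementary properties of relative ranks. We do not determine its exact
value. The trade-off between items $1$ and $2$ in this section suggests trying the
instances $(1, v_2, 0, \ldots, 0)$ for a sharper upper bound.

\end{document}
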